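# Bias and variance of the local linear M-smoother: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rue, Chu, Godtliebsen and Marron stated formulas for the asymptotic bias and variance of the local linear M-smoother under smooth, symmetric, unimodal noise. The formulas cover the interior, the boundary and the neighbourhood of a jump. Their theorem is false as stated, because the local minimizer nearest to an observation essentially reproduces that observation. We give a short, elementary proof of all the formulas after two corrections: steep or shallow local minimizers are discarded, and away from the jump the bandwidths satisfy $nhg^5\gg\log n$. Some such bandwidth condition is needed, since the interior variance formula fails when $nhg^5\to0$ and $nhg^3\gg\log^2n$.

**Key words:** local linear fit, M-estimation, modal regression, jump points.

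## 1 Introduction

Linear smoothers remove noise from a signal at the price of blurring its jumps. Chu et al. (1998) avoid this by fitting a local constant with a redescending score and choosing the local minimizer nearest to the observation. Rue et al. (1997) fit a local line instead. Their Theorem 3.1 gives the asymptotic bias and variance in five regions of the design interval, with a bandwidth $h$ for the design and a bandwidth $g$ for the response.

Such estimators are known to be delicate. Hillebrand and Müller (2006) show that consistency of the local constant version depends on the shape of the error density and can fail. Yao and Xiang (2016) study a local polynomial criterion of the same form for a smooth curve with random design. Assuming $nhg^5\to\infty$, they prove asymptotic normality of a consistent local solution. Grund and Hall (1995) stress that the moments of a mode estimator must be distinguished from those of its limit law.

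The theorem of Rue et al. cannot be proved as stated, for two separate reasons. Very steep lines through the observation are local minimizers, and so the estimator does not smooth. Moreover, even after these are removed, the assumption $nhg^3\to\infty$ is too weak for the variance formula. We therefore prove a corrected theorem. Its conclusions are the original ones, in all five regions and for the actual mean and variance. It screens the local minimizers by a rule that uses only the data, and it assumes $nhg^5\gg\log n$ away from the jump.

The original argument expands the means and variances of five sums and approximates the moments of a ratio of them. Near the jump it appeals to further results from M-estimation. The only outside result in our proof is Bernstein's inequality. Unimodality locates the minimizers in all regions at once, and this already settles the jump regions. Elsewhere a single mean value identity gives both the bias and the variance.

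The bias is obtained by reversing the signs of the errors. This adapts a classical argument for exact unbiasedness, see Kakwani (1967). The use of Bernstein's inequality on a grid is standard, as is the matrix form of the constants (Fan and Gijbels, 1996).

Section 2 defines the estimator, and Section 3 contains the theorem and its proof. Section 4, which the proof does not use, shows that neither correction can be dropped. Section 5 records what remains open.

## 2 Description of the estimator

We observe

$$Y_j=m(x_j)+\epsilon_j,\quad j=1,\dots,n,\qquad m(x)=\mu(x)+d\,I(x>t),$$

where $t\in(0,1)$ and $d$ are fixed. For kernels $K$ and $L$, write $K_h=h^{-1}K(\cdot/h)$, $L_g=g^{-1}L(\cdot/g)$ and

$$S(a,b;x_i)=-\sum_{j=1}^nK_h(x_i-x_j)L_g\{Y_j-a-b(x_i-x_j)\}.$$

Among all local minimizers $(a,b)$ of $S$, Rue et al. take the intercept $a$ nearest to $Y_i$. We denote this unrestricted estimator by $\tilde m(x_i)$.

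It is convenient to rescale. Put

$$N=nh,\quad u_j=(x_i-x_j)/h,\quad z_j=(1,u_j)^T,\quad w_j=K(u_j)/N,\quad\theta=(a,hb)^T.$$

The kernels will vanish outside $(-1,1)$, so sums over $j$ are restricted to the window $|u_j|<1$. The local minimizers of $S$ are the local maximizers of

$$M(\theta)=-S/n=\sum_jw_jL_g(Y_j-z_j^T\theta).$$

Let $\rho=1/\log n$. We keep the local maximizers that are neither steep nor shallow, in the sense that

$$|hb|\le\rho\qquad\text{and}\qquad M(\theta+v)\le M(\theta)-\rho^3\quad\text{whenever }|v|=\rho.\tag{1}$$

These points and their limit points are called *admissible*. Every admissible point is stationary and satisfies (1). In particular $M(\theta)>0$, so some residual in the window has modulus at most $g$, and

$$|a|\le\max_j|Y_j|+g+\rho.\tag{2}$$

The admissible set is thus compact. We define $\hat m(x_i)$ as the admissible intercept nearest to $Y_i$, taking the smaller one in a tie. If no point is admissible, we put $\hat m(x_i)=Y_i$.

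## 3 Theoretical results

The five regions are

$$R_1=[h,t-h]\cup[t+h,1-h],\quad R_2=(t-h,t),\quad R_3=(t,t+h),$$
$$R_4=[0,h),\quad R_5=(1-h,1].$$

The index $i$ may depend on $n$. In $R_2\cup R_3$ we write $x_i=t+\lambda h$. Rue et al. take $\lambda\in(-1,1)$ fixed, and we let it vary in a compact subset of $(-1,1)$. Their assumptions are as follows, where $a_n\gg b_n$ means $b_n/a_n\to0$.

**A1** $x_j=j/n$.

**A2** $\mu'$ and $\mu''$ exist and are Lipschitz on $[0,1]$.

**A3** $K$ and $L$ are symmetric Lipschitz densities on $\mathbb R$ with support $[-1,1]$, and $L'$ and $L''$ exist and are Lipschitz.

**A4** The errors are iid and have moments of every order. Their density $f$ is symmetric and unimodal, with support $\mathbb R$ and four Lipschitz derivatives. The points $0$ and $d$ are local maximizers of $f(x)+f(x-d)$.

**A5** As $n\to\infty$, the bandwidths lie in $[c_1n^{-1+\delta},c_2n^{-\delta}]$ for some $c_1,c_2,\delta>0$, and $h\gg g\gg h^2$ and $nhg^3\gg1$.

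Their theorem involves the constants

$$q=\int_{-\infty}^{-|d|/2}f(u)\,du,\qquad\beta=\frac{f(0)}{f''(0)^2}\int L'(u)^2du.$$

The definition of $\beta$ presupposes $f''(0)\ne0$, so we regard $f''(0)<0$ as part of A4. Away from the jump we add

**A6** $nhg^5\gg\log n$.

Let $J=[-1,1]$ on $R_1$, $J=[-1,x_i/h]$ on $R_4$ and $J=[(x_i-1)/h,1]$ on $R_5$. Set

$$\kappa_k=\int_Ju^kK(u)\,du,\qquad\tau_k=\int_Ju^kK(u)^2du.$$

**Theorem 3.1.** *Assume A1–A5, and let $\hat m$ be the screened estimator of Section 2.*

*(i) The bias of $\hat m(x_i)$ tends to $qd$ in $R_2$ and to $-qd$ in $R_3$. In both regions its variance tends to $q(1-q)d^2$.*

*(ii) If A6 also holds, then in $R_1\cup R_4\cup R_5$*

$$\mathrm E\,\hat m(x_i)-m(x_i)=\frac{h^2}{2}m''(x_i)\,\frac{\kappa_2^2-\kappa_1\kappa_3}{\kappa_0\kappa_2-\kappa_1^2}+o(h^2),\tag{3}$$

$$\operatorname{Var}\hat m(x_i)=\frac{\beta}{nhg^3}\,\frac{\kappa_2^2\tau_0+\kappa_1^2\tau_2-2\kappa_1\kappa_2\tau_1}{(\kappa_0\kappa_2-\kappa_1^2)^2}\,\{1+o(1)\}.\tag{4}$$

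*In $R_1$, where $\kappa_0=1$ and $\kappa_1=0$, the leading terms are $\frac12h^2m''(x_i)\kappa_2$ and $(nhg^3)^{-1}\beta\tau_0$.*

**Remark:** The original proof tacitly considers only local minimizers close to a branch of the true curve. Rule (1) achieves this without knowledge of the curve. Our proof also applies if, instead of (1), one requires that $|hb|\le\rho$ and that $a$ be within $3\rho$ of one of the levels defined below.

**Proof:** Throughout, $n$ is large. For $j$ in the window put

$$\ell_j=\mu(x_i)+d\,I(x_j>t),\qquad F(\theta)=\sum_jw_jf(\ell_j-z_j^T\theta),$$

so that $m(x_j)=\ell_j+O(h)$. We call the values of $\ell_j$ the *levels*. In $R_1\cup R_4\cup R_5$ the only level is $m(x_i)$. Near the jump the levels are $m(x_i)$ and $m(x_i)+d'$, where $d'=d$ in $R_2$ and $d'=-d$ in $R_3$.

*Step 1. A uniform estimate.* Integration by parts and symmetry of $f$ give, uniformly in $y$,

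$$\mathrm EL_g^{(k)}(\epsilon_j+y)=\int L(u)f^{(k)}(y-gu)\,du=f^{(k)}(y)+O(g),\qquad k=0,1,2.\tag{5}$$

Let $\alpha_j$ be bounded constants, and let $y_j$ be nonrandom affine functions of $\xi\in\mathbb R^3$ with bounded gradients. We claim that, with probability $1-O(n^{-12})$ and uniformly for $|\xi|\le n$,

$$\sum_jw_j\alpha_jL_g^{(k)}(\epsilon_j+y_j)=\sum_jw_j\alpha_jf^{(k)}(y_j)+O\left(g+\sqrt{\frac{\log n}{Ng^{2k+1}}}\right).\tag{6}$$

Bernstein's inequality states that a sum of independent centred variables, each bounded by $H$ and with total variance at most $V$, exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2V+2Hx/3)\}$.

Multiply the left side of (6) by $g^{k+1}$ and centre it. Before centring, each term is $O(1/N)$ and is nonzero with probability $O(g)$. Thus $H=O(1/N)$ and $V=O(g/N)$. Take $x=C(g\log n/N)^{1/2}$ with $C$ large. Since $Ng\gg\log n$, the bound is at most $2n^{-24}$.

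Apply this on a grid of mesh $n^{-3}$, which has $O(n^{12})$ points. The centred sum has Lipschitz constant $O(1/g)=O(n)$, so passing to the nearest grid point costs $O(n^{-2})=o(x)$. Together with (5), this proves (6).

Let $G$ be the event that $\max_j|Y_j|\le n/2$ and that (6) holds for $M$ and, away from the jump, for the entries of the Jacobian in Step 4. Intersecting it with its mirror image, we may take $G$ invariant under $\epsilon\mapsto-\epsilon$. Then $P(G^c)=O(n^{-12})$. By (2), $\mathrm E\,\hat m(x_i)^4=O(n)$, so the Cauchy–Schwarz inequality gives

$$\mathrm E[\{\hat m(x_i)-m(x_i)\}^2;G^c]=o(n^{-4}).\tag{7}$$

Hence $G^c$ is negligible in every assertion of the theorem. On $G$, all $O$ and $o$ terms below have nonrandom bounds. By (5), (6) and A5, we have on $G$

$$|M-F|\le\rho^4\quad\text{and}\quad|\mathrm EM-F|\le\rho^4\qquad\text{for }|\theta|\le n.\tag{8}$$

*Step 2. Location of the admissible points.* We show that on $G$:

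(a) every admissible intercept is within $3\rho$ of a level;

(b) for each level $\ell$, there is an admissible point within $O(\rho^2)$ of $\theta_\ell=(\ell,0)^T$.

For (a), suppose that $\theta$ is admissible and $|\ell_j-a|>3\rho$ for all $j$. Each residual $\ell_j-z_j^T\theta$ then has the sign of $\ell_j-a$ and modulus above $2\rho$. This sign is either constant or changes only at the jump. In the first case shift the line, and in the second tilt it about $t$. That is, take $v$ of length $\rho$, parallel to $(1,0)^T$ or $(-\lambda,1)^T$ respectively, and oriented so that each $z_j^Tv$ is zero or has the sign of the $j$th residual.

Since $|z_j^Tv|<2\rho$, no residual grows in modulus. Unimodality gives $F(\theta+v)\ge F(\theta)$. By (8), $M(\theta+v)\ge M(\theta)-2\rho^4$, which contradicts (1).

For (b), note that A4 gives $f'(0)=f'(\pm d)=0$. If $d\ne0$, then $f'$ does not change sign at $\pm d$, so $f''(\pm d)=0$ as well. Therefore

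$$F(\theta_\ell)-F(\theta_\ell+v)=\tfrac12|f''(0)|\sum_{j:\,\ell_j=\ell}w_j(z_j^Tv)^2+O(|v|^3).$$

The sum is a Riemann sum of $K(u)(v_1+v_2u)^2$ over a subinterval of $[-1,1]$ whose length is bounded below. So for $|v|\le2\rho$ the left side lies between two positive constant multiples of $|v|^2$.

By (8), a maximizer of $M(\theta_\ell+v)$ over $|v|\le\rho$ has $|v|=O(\rho^2)$, and is thus a local maximizer of $M$. Moreover, *every local maximizer within $o(\rho)$ of $\theta_\ell$ is admissible*, because on the circle of radius $\rho$ about it $M$ is lower by at least a constant times $\rho^2$. This proves (b).

The same argument gives a nonrandom local maximizer $\theta^*$ of $\mathrm EM$ within $O(\rho^2)$ of $\theta_\ell$.

*Step 3. The jump regions.* By (a) and (b), on $G$ the estimate is bounded, and it is within $3\rho$ of the level nearer to $Y_i$ unless $|\epsilon_i-d'/2|\le3\rho$. This exception has probability $O(\rho)$. With (7) we obtain

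$$\hat m(x_i)-m(x_i)-d'\,I(|\epsilon_i-d'|<|\epsilon_i|)\to0\quad\text{in }L^2.$$

For $d\ne0$ the indicator has mean $q$, and for $d=0$ its coefficient vanishes. This proves (i).

*Step 4. The other regions.* Put $\bar\theta=(m(x_i),-hm'(x_i))^T$. By A2,

$$m(x_j)=z_j^T\bar\theta+h^2p_j,\qquad p_j=\tfrac12m''(x_i)u_j^2+O(h).$$

We treat the coefficient of $p_j$ as a variable $s$, and define

$$\Psi(v,s)=\frac1{f''(0)}\sum_jw_jz_jL_g'(\epsilon_j+sp_j-z_j^Tv),\qquad A=\sum_jw_jz_jz_j^T,\qquad r=\sum_jw_jz_jp_j.$$

As in Step 2, $A^{-1}$ is bounded. Let $\bar\theta+\hat v$ be the selected admissible point, so that $\hat v_1=\hat m(x_i)-m(x_i)$. On $G$ it exists by (b), and $|\hat v|\le4\rho$ by (a). Its stationarity means that $\Psi(\hat v,h^2)=0$.

By (6) with $k=2$ and by A6, the Jacobian of $\Psi$ is $(-A,\ r)+o(1)$, uniformly on the convex set $|v|\le4\rho$, $|s|\le h^2$. Integrating along a segment in this set gives, on $G$,

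$$\Psi(v,s)-\Psi(v',s')=-\{A+o(1)\}(v-v')+\{r+o(1)\}(s-s').\tag{9}$$

We use this identity twice. Write $e=(1,0)^T$.

For the bias, let $\check v$ be the value of $\hat v$ computed from the errors $-\epsilon_1,\dots,-\epsilon_n$. Since $L_g'$ is odd, $\Psi(-\check v,-h^2)=0$. Applying (9) to the two zeros of $\Psi$ gives

$$\hat v+\check v=2h^2\{A^{-1}r+o(1)\}\quad\text{on }G.$$

By symmetry of $f$ and $G$, we have $\mathrm E[\check v_1;G]=\mathrm E[\hat v_1;G]$. So by (7),

$$\mathrm E\,\hat m(x_i)-m(x_i)=h^2e^TA^{-1}r+o(h^2).\tag{10}$$

For the variance, put $v^*=\theta^*-\bar\theta$ and $T=\Psi(v^*,h^2)$. Then $\mathrm ET=0$, since $\theta^*$ is stationary for $\mathrm EM$. Applying (9) with $s=s'=h^2$ gives

$$\hat v-v^*=\{A^{-1}+o(1)\}T\quad\text{on }G.\tag{11}$$

For $y=O(\rho)$, the variable $L_g'(\epsilon_j+y)$ has bounded mean by (5), and its second moment is

$$g^{-3}\int L'(u)^2f(gu-y)\,du=g^{-3}\left\{f(0)\int L'(u)^2du+o(1)\right\}.$$

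By independence, $\operatorname{Cov}T=(Ng^3)^{-1}\{\beta B+o(1)\}$, where $B=N\sum_jw_j^2z_jz_j^T$. Also $|T|=O(g^{-2})=O(n)$ for every sample, so $G^c$ is negligible for $T$ too. Thus (7) and (11) show that $\hat m(x_i)$ differs from $m(x_i)+v_1^*+e^TA^{-1}T$ by $o\{(Ng^3)^{-1/2}\}$ in $L^2$. Therefore

$$\operatorname{Var}\hat m(x_i)=(Ng^3)^{-1}\{\beta\,e^TA^{-1}BA^{-1}e+o(1)\}.\tag{12}$$

Finally, $A$, $B$ and $r$ are Riemann sums. Up to $o(1)$,

$$e^TA^{-1}=\frac{(\kappa_2,\,-\kappa_1)}{\kappa_0\kappa_2-\kappa_1^2},\qquad B=\begin{pmatrix}\tau_0&\tau_1\\\tau_1&\tau_2\end{pmatrix},\qquad r=\frac{m''(x_i)}2\begin{pmatrix}\kappa_2\\\kappa_3\end{pmatrix}.$$

Substitution in (10) and (12) gives (3) and (4). ∎

## 4 Need for the corrections

We first consider the unrestricted estimator.

**Proposition 4.1.** *Assume A1–A5.*

*(i) For every sample, $|\tilde m(x_i)-Y_i|\le g$. Hence the bias of $\tilde m(x_i)$ tends to $0$ and its variance tends to $\operatorname{Var}\epsilon_1$.*

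*(ii) Suppose that $K(0)>0$ and that $L$ has a strict maximum at $0$. Then $P\{\tilde m(x_i)=Y_i\}\to1$, even if only strict local minimizers are allowed.*

**Remark:** Part (i) contradicts the stated variance in $R_1\cup R_4\cup R_5$, and the stated bias in $R_2\cup R_3$ when $d\ne0$. It does so whether or not A6 holds. The assumptions are not vacuous: for $d\ne0$, A4 holds for the density whose derivative is proportional to $-x(x^2-d^2)^2e^{-x^2}$.

**Proof:** (i) Let $u_*$ maximize $L$, and take $a=Y_i-gu_*$. For $|b|$ large enough, all terms of $S$ with $j\ne i$ vanish in a neighbourhood of $(a,b)$. The remaining term is minimal at $(a,b)$, which is therefore a local minimizer.

(ii) Take the line through $(x_i,Y_i)$ and $(x_{i+1},Y_{i+1})$, arguing symmetrically if $i=n$. For $k\ne0,1$, its residual at $x_{i+k}$ is $Y_{i+k}-Y_i-k(Y_{i+1}-Y_i)$. Conditioning on all errors except $\epsilon_{i+1}$ shows that this residual has density at most $f(0)/|k|$. So with probability $1-O(g\log n)$, all these residuals exceed $g$ in modulus. Only the terms $i$ and $i+1$ of $S$ then survive near the line, and it is a strict local minimizer with intercept $Y_i$. ∎

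The second difficulty is visible in the original proof. By equations (3) and (4) of Rue et al., the second derivative of the score in $a$ has squared coefficient of variation of order $(nhg^5)^{-1}$, and A5 does not make this small. The next result shows that the conclusion itself can fail. It applies, for example, to $h=n^{-1/6}$ and $g=n^{-1/5}$.

**Proposition 4.2.** *Assume A1–A5, $nhg^3\gg\log^2n$ and $nhg^5\to0$. Then $nhg^3\operatorname{Var}\hat m(x_i)\to\infty$ for $x_i\in R_1$.*

**Proof:** Put $\omega=(Ng^3)^{-1/2}$, so that $h^2\ll g\ll\omega\ll\rho$. Fix $\gamma\in\mathbb R$ and let $\vartheta=\bar\theta+(\gamma\omega,0)^T$. We first show that, with probability tending to one, $M$ has a local maximizer within $\omega$ of $\vartheta$.

For $\xi\in\mathbb R^2$, set

$$W_n(\xi)=(Ng)^{1/2}M(\vartheta+g\xi)=(Ng)^{-1/2}\sum_jK(u_j)\,L\left(\frac{\epsilon_j+h^2p_j-\gamma\omega}{g}-z_j^T\xi\right).$$

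By (5) and $f'(y)=O(|y|)$, we have $|\nabla\mathrm EW_n(\xi)|=O(1+g|\xi|/\omega)$. So there is a constant $D$ such that, on any fixed compact set, $|\nabla\mathrm EW_n|\le D$ for large $n$.

Let $Z_n=W_n-\mathrm EW_n$. Its summands are independent and uniformly $o(1)$. A change of variable shows that $\operatorname{Cov}\{Z_n(\xi),Z_n(\xi')\}\to\Gamma(\xi-\xi')$, where

$$\Gamma(\eta)=f(0)\iint K(u)^2L(y)L(y+\eta_1+\eta_2u)\,dy\,du.$$

By Lindeberg's theorem, the finite-dimensional laws have Gaussian limits.

Each summand of $W_n(\xi)-W_n(\xi')$ is $O\{|\xi-\xi'|(Ng)^{-1/2}\}$ and is nonzero with probability $O(g)$. Expanding the fourth moment gives $\mathrm E|Z_n(\xi)-Z_n(\xi')|^4\le C|\xi-\xi'|^4$. By the Kolmogorov–Chentsov criterion (Kallenberg, 2002, Corollary 16.9), continuous fields that are tight at one point and satisfy such a bound, with the exponent on the right exceeding the dimension, are tight for locally uniform convergence. Hence $Z_n$ converges in law to a continuous centred stationary Gaussian field $Z$ with covariance $\Gamma$.

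No nonzero translate of $L$ equals $L$, so the Cauchy–Schwarz inequality gives $\max_{|\eta|=1}\Gamma(\eta)<\Gamma(0)$. The field $Z(\eta)-Z(0)\Gamma(\eta)/\Gamma(0)$ is independent of $Z(0)$, and $Z(0)$ can be arbitrarily large. Thus

$$p=P\left\{Z(0)>\max_{|\eta|=1}Z(\eta)+D\right\}>0.$$

Since $\Gamma(\eta)=0$ when $|\eta_1|-|\eta_2|\ge2$, the restrictions of $Z$ to the unit discs centred at $(6,0),\dots,(6k,0)$ are independent. If $Z_n$ at the centre of one of these discs exceeds its maximum on the boundary by more than $D$, then $W_n$ has a local maximizer inside. This condition on $Z_n$ is open, so the lower limit of its probability is at least $1-(1-p)^k$. As $k$ is arbitrary and $g=o(\omega)$, the first claim follows.

On $G$ this local maximizer is admissible by Step 2, which does not use A6. Take $\gamma=\pm(\Lambda+1)$ with $\Lambda>0$, and recall that $\hat m(x_i)$ is the admissible intercept nearest to $Y_i$. Outside an event of probability $o(1)$, the error $\hat m(x_i)-m(x_i)$ is then at least $\Lambda\omega$ when $\epsilon_i>1$, and at most $-\Lambda\omega$ when $\epsilon_i<-1$. Its mean is at distance at least $\Lambda\omega$ from one of these two ranges, so

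$$\liminf\omega^{-2}\operatorname{Var}\hat m(x_i)\ge\Lambda^2P(\epsilon_1>1).$$

Since $P(\epsilon_1>1)>0$ and $\Lambda$ is arbitrary, the proof is complete. ∎

## 5 Discussion and concluding remarks

All the formulas of Rue et al. hold once the local minimizers are screened and, away from the jump, A6 is imposed. In particular, the boundary bias is $O(h^2)$, which was their main theoretical reason for fitting a line. Reversing the errors gives the bias to within $o(h^2)$ even when the standard deviation is much larger than $h^2$.

We do not claim that the logarithm in A6 is necessary. Theorem 3.1 and Proposition 4.2 leave the variance undecided when $nhg^5$ lies between constant order and order $\log n$, and also when $nhg^3=O(\log^2n)$. Nor do they decide whether the bias formula (3) survives without A6. The thresholds in (1) were chosen for the asymptotic argument, and we have not studied them at practical sample sizes.
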